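# Macroeconomic forecasting with heterogeneous persistence: harmonic measure and the value of lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study forecasting from $N$ series that respond to a few common factors at different speeds. Such a panel has infinitely many static factors. For autoregressive responses of order $q$, we show that the best forecast based on the last $p\le q$ observations has excess mean squared error $N^{-\omega_0+o(1)}$. Here $\omega_0$ is the harmonic measure at the origin of the set of autoregressive roots. With $q+1$ observations the error is of order $1/N$. For negative binomial responses of non-integer order, no fixed number of lags improves the exponent, and we find the exact exponent for $p\sim\kappa\log N$. In the autoregressive case we also show that the Bai–Ng rule selects logarithmically many factors, determine the error exponent of the best-tuned Lasso, and prove that iterated principal components with surplus factors is consistent from every starting value. For AR(1) coefficients spread over $[0.5,0.9]$ and $N\asymp T$, the error exponents are $1$ for the extended factor-augmented VAR, $0.215$ for static principal components and $0.177$ for the one-lag Lasso.

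**Keywords:** Dynamic Factor Model, Heterogeneous Persistence, Harmonic Measure, Principal Component, Lasso, Lag Length

## 1 Introduction

### 1.1 Background

Factor-based forecasting rests on averaging. If finitely many static factors drive a panel, then $N$ series reveal them with mean squared error of order $1/N$ (Stock and Watson (2002); Bai and Ng (2002)). The theory that combines factors with the Lasso keeps this assumption (Fan et al. (2023)).

The assumption fails when series adjust at different speeds. Forni et al. (2015) point out that the variables $(1-\theta_iL)^{-1}F_t$ span an infinite-dimensional space unless the $\theta_i$ take finitely many values. The literature has responded with dynamic methods. Forni et al. (2000) use two-sided filters, and Forni et al. (2015, 2017) obtain one-sided filters for generic rational responses. Gersing et al. (2026) describe what static methods miss when the number of pervasive static factors is finite. Wen and Hurvich (2026) treat long memory and show by simulation that static principal components can perform badly.

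To our knowledge, no sharp rate is available for what a short window of such a panel reveals about the factors, or for the standard forecasts computed from that window.

### 1.2 Motivation

Following Stock and Watson (2005), Pang (2016) considers the model

$$X_t=\Gamma(L)X_{t-1}+\Lambda F_t+e_t$$

with diagonal $\Gamma(L)$. The extended factor-augmented VAR (EFAVAR) proposed there filters each series, extracts principal components, and adds observed predictors by the Lasso. It is compared with a diffusion index forecast and with the large VAR of Song and Bickel (2011). The simulations use one lag and AR(1) coefficients uniform on $[0.5,0.9]$.

Two questions remain. First, the comparison is numerical, so it does not tell us how much the filter gains as the panel grows. Second, the consistency proof applies principal components to data filtered with the true $\Gamma(L)$, whereas the algorithm estimates $\Gamma(L)$ by a non-convex iteration.

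### 1.3 Goals and contributions

Our main goal is to determine the information in $p$ observations of $N$ series. Theorems 1 and 2 give its exact exponent. They show that recovering the current factor amounts to continuing an analytic function from the set of roots to the origin. Additional lags leave the exponent unchanged until the window is long enough to invert the responses. For non-integer orders this takes a window of length proportional to $\log N$.

Our second goal is to answer the two questions above, which is done in Theorems 3 and 4.

Several tools are borrowed. Power laws for analytic continuation go back to the two-constants theorem; see Trefethen (2020) and Grabovsky and Hovsepyan (2020), whose Hilbert space duality is close to our Lemma 1. The link between Blaschke products and widths of analytic classes is due to Fisher and Micchelli (1980). These ideas essentially solve the continuum extremal problem behind the case $p=q=1$. Our contribution is the reduction from a finite noisy panel, the analysis of higher orders and of lags, and the results for estimators.

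Overspecifying the rank to obtain global convergence is an idea from optimization (Jain et al. (2014); Axiotis and Sviridenko (2021)), which we adapt to series-specific filters. For panels with common slopes, Bai (2009) and Moon and Weidner (2015) study the global least squares minimizer. Theorem 3(b) concerns the iterates themselves.

### 1.4 Layout

Section 2 gives the models, the optimal rates and the results on factor estimation. Section 3 compares three feasible forecasts, and Section 4 concludes. The appendices contain numerical values and all proofs.

## 2 Economic framework

### 2.1 Models

#### 2.1.1 Factor models

Let $F_t\in\mathbb R^r$, with $r$ fixed, and let

$$X_{it}=\psi_{\theta_i}(L)(\Lambda_i'F_t+e_{it}),\qquad \theta_i\in\Theta,\quad i=1,\dots,N. \tag{1}$$

Write $\mathbb D$ for the open unit disc. We consider two families of responses.

**Case AR.** Here $\psi_\theta(z)=(1-\theta^{(1)}z-\dots-\theta^{(q)}z^q)^{-1}$, and $\Theta\subset\mathbb R^q$ is a compact box with non-empty interior. For $\theta\in\Theta$, all zeros of

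$$\chi_\theta(\zeta)=\zeta^q-\theta^{(1)}\zeta^{q-1}-\dots-\theta^{(q)}$$

lie in $\mathbb D$. The *root set* $E$ consists of all these zeros, real or complex, as $\theta$ ranges over $\Theta$.

**Case NB.** Here $\psi_\theta(z)=(1-\theta z)^{-d}$, where $d>0$ is not an integer. We set $q=1$ and $\Theta=E=[a,b]$, with $0<a<b<1$. These are the negative binomial lags, which extend the family of Solow (1960) to non-integer order.

#### 2.1.2 Forecasting models

Put $W_t=(X_t',\dots,X_{t-p+1}')'$ and

$$y_{t+1}=A'F_t+B'W_t+\varepsilon_{t+1},\qquad A\ne0\text{ fixed}. \tag{2}$$

A forecasting rule is trained on $T$ consecutive observations, with the necessary initial lags. Its *risk* $R$ is its mean squared distance from $A'F_t+B'W_t$, evaluated on an independent copy of the process and conditionally on the training sample.

However it is trained, a rule that is a function of $W_t$ has risk at least

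$$R^*_{N,p}=\operatorname{Var}(A'F_t\mid W_t).$$

The conditional mean attains this bound.

### 2.2 Assumptions

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms. Positive constants $c,C$ do not depend on $N$ or $T$ and may change from line to line.

**Assumption 1 (A.1).** The processes $F_t$, $e_t$ and $\varepsilon_t$ are independent, centered, stationary and Gaussian. The spectral density matrices of $F_t$ and $e_t$ have eigenvalues in $[c,C]$. The $\varepsilon_t$ are i.i.d. with fixed positive variance.

**Assumption 2 (A.2).** The sequence $(\Lambda_i,\theta_i)_{i\ge1}$ is deterministic and $|\Lambda_i|\le C$. For all large $N$ and every cube $S\subset\Theta$ of side $(\log N)^{-3}$, the matrix

$$\frac1{N\operatorname{vol}(S)}\sum_{i\le N:\ \theta_i\in S}\Lambda_i\Lambda_i'$$

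has eigenvalues in $[c,C]$.

A.1 permits serial and cross-sectional correlation. It requires $F_t$ to have a full-rank spectrum, so $F_t$ does not contain its own lags.

A.2 holds almost surely for bounded i.i.d. draws if $\theta_i$ has a density bounded above and below on $\Theta$ and $\mathbb E(\Lambda_i\Lambda_i'\mid\theta_i)\succeq cI$. This follows from Hoeffding's inequality on a grid of cubes. In particular, the panel simulated by Pang (2016) satisfies both assumptions.

The rates depend on the *harmonic measure* $\omega$ of $E$. This is the continuous function on $\overline{\mathbb D}$ that equals $1$ on $E$, equals $0$ on the unit circle, and is harmonic on $\mathbb D\setminus E$. It exists because every point of $E$ lies on a non-constant path in $E$ (Ransford (1995), Chapter 4). To find such a path in Case AR, move $\theta$ along a segment to a value for which the given point is not a zero, and follow the zero continuously.

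The function $\omega$ is superharmonic, so the Riesz decomposition gives

$$\omega(z)=\int_E\log\left|\frac{1-\bar xz}{z-x}\right|\,d\sigma(x) \tag{3}$$

for a finite measure $\sigma$ on $E$ that is invariant under conjugation. Define

$$\omega_0=\omega(0),\qquad c_E=\sigma(E).$$

Thus $\omega_0$ is the probability that planar Brownian motion started at $0$ hits $E$ before leaving the disc, and $c_E$ is the Green capacity of $E$. We have $0<\omega_0<1$ unless $E$ contains or encloses the origin, in which case $\omega_0=1$.

For $E=[a,b]\subset(0,1)$ these quantities are explicit. Put

$$v(t)=\frac{(1-a)(1+t)}{(1+a)(1-t)},\qquad \beta=\frac1{v(b)},\qquad I_\beta(x)=\int_0^x\frac{du}{\sqrt{(1-u^2)(1-\beta^2u^2)}}.$$

The Schwarz–Christoffel map $I_\beta\circ v$ takes the upper half-disc onto a rectangle, with the semicircle and $E$ as opposite sides. Hence

$$\omega(t)=\frac{I_\beta(v(t))}{I_\beta(1)}\quad(0\le t\le a),\qquad c_E=\frac{I_{\sqrt{1-\beta^2}}(1)}{\pi I_\beta(1)}. \tag{4}$$

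### 2.3 Estimates

Assumptions A.1 and A.2 are in force in all theorems.

#### 2.3.1 Optimal forecasts and accuracy

**Theorem 1.** In Case AR, as $N\to\infty$:

(a) if $1\le p\le q$, then $R^*_{N,p}=N^{-\omega_0+o(1)}$;

(b) if $p>q$, then $R^*_{N,p}\asymp N^{-1}$.

Part (b) is the familiar effect of filtering and averaging. Part (a) shows that a single cross-section recovers the current factor consistently, although no finite static representation exists. It also shows that using the correct autoregressive order $p=q$ gives no better exponent than $p=1$. The exponent does not depend on the factor dynamics, the loadings or the idiosyncratic correlations.

The improvement at $p=q+1$ has no counterpart for non-integer orders.

**Theorem 2.** In Case NB, let $p\ge1$ and $p/\log N\to\kappa\in[0,\infty)$. Then $R^*_{N,p}=N^{-\omega_\kappa+o(1)}$, where

$$\omega_\kappa=\min\Big\{1,\ \inf_{0<t\le a}\big[\omega(t)+2\kappa\log(1/t)\big]\Big\}. \tag{5}$$

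By (4), $\omega$ increases on $[0,a]$, so (5) equals $\omega(0)$ when $\kappa=0$. Every window of length $o(\log N)$ therefore has the same exponent as one observation. This limits all fixed-order VAR and FAVAR forecasts, and all diffusion index forecasts with a fixed number of lags, however many factors they use. The exponent reaches $1$ exactly when

$$\kappa\ge\max_{0<t\le a}\frac{1-\omega(t)}{2\log(1/t)}.$$

Without normality, both theorems remain true for the best linear forecast, since their proofs use only second moments.

#### 2.3.2 Factor estimates and consistency

For the feasible procedures we take Case AR with $p$ fixed and $\log N\asymp\log T$. Let $n=\min(N,T)$, and let $W$ have rows $W_t'$.

Choose a threshold $\xi=n^{-1+o(1)}$ with $n\xi\to\infty$. Let $\hat k$ be the number of eigenvalues of $W'W/(NT)$ above $\xi$. For $p=1$ and $\xi$ proportional to $(\log n)/n$, this is a criterion of Bai and Ng (2002), with a fixed scale and no cap on the number of factors.

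Alternatively, we may filter first. Fix a compact convex set $\mathcal G\supset\Theta$ and an integer $\hat r$. Start from any $\hat\theta_i\in\mathcal G$, possibly depending on the panel, and repeat two steps.

1. Form $\tilde X_{it}=X_{it}-\sum_l\hat\theta_i^{(l)}X_{i,t-l}$. Compute the first $\hat r$ left singular vectors of the $T\times N$ matrix $\tilde X$.
2. For each $i$, regress $X_{it}$ on these vectors and its own $q$ lags, with the lag coefficients restricted to $\mathcal G$. Use those coefficients as the new $\hat\theta_i$.

This is the least squares iteration of Stock and Watson (2005) with a compact parameter set. Unlike Pang (2016), we do not restandardize between steps.

At the end, let $\hat\Lambda$ be $\sqrt N$ times the first $r$ right singular vectors of the filtered data, and put $\hat F_t=\hat\Lambda'\tilde X_t/N$.

**Theorem 3.**

(a) If $p\le q$, then $\hat k/\log n\xrightarrow{p}rc_E/2$.

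(b) Suppose that $e_t$ is serially independent. There are constants $r_0$ and $C_0$ with the following property. For each fixed $\hat r\ge r_0$, any starting value, and any number of iterations exceeding $C_0\log n$,

$$\frac1N\sum_i|\hat\theta_i-\theta_i|^2=O_p(n^{-1}),\qquad \frac1T\sum_t|\hat F_t-HF_t|^2=O_p(n^{-1}).$$

Here $H=\hat\Lambda'\Lambda/N$, and $H$ and $H^{-1}$ are $O_p(1)$. With probability tending to one, exactly $r$ eigenvalues of $\tilde X'\tilde X/(NT)$ exceed $\xi$.

The last statement means that $r$ need not be known.

## 3 Results

### 3.1 Forecast models comparison

We number the models as in Pang (2016). Let $\lambda_T=C_1\sqrt{\log N/T}$, where $C_1$ is a sufficiently large constant.

**Model 1 (EFAVAR).** The forecast is $\hat A'\hat F_t+\hat B'W_t$, where $\hat F_t$ is as in Theorem 3(b) and

$$(\hat A,\hat B)\in\arg\min\ T^{-1}|y-\hat FA-WB|^2+2\lambda_T|B|_1.$$

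**Model 2 (large VAR with the Lasso).** The forecast is $\hat w_\lambda'W_t$, where $\hat w_\lambda$ minimizes $T^{-1}|y-Ww|^2+2\lambda|w|_1$. We take any minimizer with at most $T$ non-zero entries; one always exists.

**Model 3 (static diffusion index).** The forecast is the least squares regression on the first $\hat k$ principal components of the unfiltered $W_t$.

**Theorem 4.**

(a) Assume the conditions of Theorem 3(b). Let $B$ have $s$ non-zero entries, with $s(N^{-1}+T^{-1}\log N)\to0$, and let $T=O(N^2)$. Then

$$R^{[1]}=O_p\Big(\frac1n+\frac{s\log N}T\Big).$$

(b) Let $B=0$, $p\le q$ and $\omega_0<1$. Then

$$\inf_{\lambda>0}R^{[2]}(\lambda)=\big(N^{-\omega_0}+T^{-\omega_0/(1+\omega_0)}\big)\,T^{o_p(1)},$$

and $\lambda=\lambda_T$ attains this rate.

(c) Let $B=0$ and $p\le q$. Then $N^{-\omega_0-o(1)}\le R^{[3]}\le n^{-\omega_0+o_p(1)}$.

When $N=O(T)$, principal components thus attain the best exponent among all rules based on the same window. When $N\asymp T$ the Lasso does not. This holds for every data-dependent penalty level, including one chosen by cross-validation.

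Model 1 escapes the bound of Theorem 1(a) because its filter reads $q+1$ observations. A competitor given that longer window is not subject to the bound either.

### 3.2 Numerical values

For the root set $[0.5,0.9]$ of Pang (2016), formula (4) gives $\omega_0\approx0.215$. With $p=1$, $B=0$ and $N\asymp T$, the three risks are, up to factors $N^{o_p(1)}$ and rounding of the exponents,

$$R^{[1]}\lesssim N^{-1},\qquad R^{[2]}\approx N^{-0.177},\qquad R^{[3]}\approx N^{-0.215}.$$

At the rate $N^{-0.215}$, halving the risk takes about 25 times as many series.

Adding more persistent series helps little. Substituting $u=\sin\phi$ in (4) gives an increasing integrand, so for every $b<1$,

$$\omega_0\le\frac2\pi\arcsin\frac{1-a}{1+a}.$$

For $a=0.5$ this bound is about $0.216$. Table A.1 lists other intervals. These are asymptotic exponents, and we make no claim about the size of the gaps in a given finite sample.

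## 4 Conclusions

When persistence differs across series, the value of a larger cross-section is governed by the harmonic measure of the root set. Short-window forecasts are consistent but can converge very slowly, and the estimated number of static factors diverges. For autoregressive responses, estimating a filter for each series restores the usual rate, and the filters can be computed from any starting value. For negative binomial responses of non-integer order, logarithmically many lags are necessary and sufficient for exponent one.

We have not determined the subpolynomial factors, the exact rate of Model 3 when $N$ is of larger polynomial order than $T$, or the behavior of the iteration when $\hat r=r$.

## Appendices

## A Tables

**Table A.1:** Values from (4) for AR(1) responses

| Root set | $\omega_0$ | $\omega_0/(1+\omega_0)$ | $c_E/2$ |
|---|---|---|---|
| $[0.2,\ 0.9]$ | 0.464 | 0.317 | 0.398 |
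| $[0.5,\ 0.9]$ | 0.215 | 0.177 | 0.327 |
| $[0.8,\ 0.95]$ | 0.070 | 0.065 | 0.288 |

## B Proofs

Let $\mathcal H$ be the Hilbert space of series $\nu(z)=\sum_{k\ge0}\nu_kz^k$ with $\nu_k\in\mathbb R^r$ and $\|\nu\|^2=\sum|\nu_k|^2<\infty$. We regard $A$ as a constant series. For a scalar series $g$, put $[\nu,g]=\sum_k\nu_kg_k$. Define

$$G_j(\theta)=[\nu,z^j\psi_\theta],\qquad \mathcal Q(\nu)=\frac1N\sum_{i\le N}\sum_{j=0}^{p-1}\big(\Lambda_i'G_j(\theta_i)\big)^2.$$

For $w\in\mathbb R^{Np}$, let $\Phi w=\sum_{i,j}w_{ij}\Lambda_iz^j\psi_{\theta_i}\in\mathcal H$. For any $1\le n\le N$, let

$$\rho_N(n)=\min_w\big\{\|\Phi w-A\|^2+(N/n)|w|^2\big\}.$$

**Lemma 1.** Uniformly in $N$, $p$ and $w$,

$$\mathbb E(w'W_t-A'F_t)^2\asymp\|\Phi w-A\|^2+|w|^2. \tag{B.1}$$

Consequently $R^*_{N,p}\asymp\rho_N(N)$. Moreover,

$$\rho_N(n)=\sup_{\nu\ne0}\frac{(A'\nu_0)^2}{\|\nu\|^2+n\mathcal Q(\nu)}. \tag{B.2}$$

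*Proof:* Put $u_{it}=\psi_{\theta_i}(L)e_{it}$. Since $|\psi_\theta|$ is bounded above and below on the unit circle, the spectral density of $u_t$ has eigenvalues in $[c,C]$. The error in (B.1) is the sum of the independent terms $(\Phi w-A)(L)'F_t$ and $\sum w_{ij}u_{i,t-j}$. Parseval's identity gives (B.1). Gaussian conditional means are linear, so $R^*_{N,p}\asymp\rho_N(N)$.

Solving the quadratic minimization gives $\rho_N(n)=\langle A,(I+\frac nN\Phi\Phi^*)^{-1}A\rangle$. Since $\langle\nu,\Phi\Phi^*\nu\rangle=N\mathcal Q(\nu)$, the Cauchy–Schwarz inequality and its equality case give (B.2). □

**Lemma 2.**

(a) Consider a family of analytic maps $h:\mathbb D\to\mathbb C^r$ that is uniformly bounded on compact sets. For each compact $K\subset\mathbb D$ and $\eta>0$ there is $C$ such that $\max_E|h|\le\delta\le1$ implies $|h(z)|\le C\delta^{\omega(z)-\eta}$ on $K$.

(b) There are finite Blaschke products $Q_\ell(z)=\prod_k(z-x_k)/(1-\bar x_kz)$, with real coefficients and zeros in $E$, such that as $\ell\to\infty$,

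$$\deg Q_\ell=(c_E+o(1))\ell,\qquad \ell^{-1}\log|Q_\ell|\to-\omega$$

locally uniformly on $\mathbb D\setminus E$.

*Proof:* (a) Choose a circle $|z|=\varrho<1$ that surrounds $K\cup E$ and on which $\omega\le\eta$. Let $C\ge1$ bound the family there. The function $\log|h|-(\omega-\eta)\log\delta-\log C$ is subharmonic on $\{|z|<\varrho\}\setminus E$ and non-positive on the boundary. Apply the maximum principle.

(b) Choose conjugation-invariant finite multisets in $E$ whose counting measures, divided by $\ell$, converge weakly to $\sigma$. The kernel in (3) is uniformly continuous for $x\in E$ and $z$ in a compact subset of $\mathbb D\setminus E$. This gives the convergence. □

For each $\eta>0$, the open set $\{\omega>1-\eta\}$ contains $E$. We fix a cycle $\mathcal C_\eta$ in this set that avoids $E$ and winds once around each point of $E$.

In Case NB we change variables by setting $\mu_k=[\nu,z^k(1-az)^{-d}]$. The map $\nu\mapsto\mu$ is the adjoint of a boundedly invertible multiplication operator, so it is an isomorphism of $\mathcal H$. It satisfies

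$$\nu_0=[\mu,(1-az)^d],\qquad G_j(\theta)=[\mu,z^jm_\theta],\qquad m_\theta(z)=\Big(\frac{1-az}{1-\theta z}\Big)^d. \tag{B.3}$$

**Lemma 3.** Let $h\in\mathcal H$. In Case AR, let $p\le q$ and $\nu=Q_\ell h$. In Case NB, let $\mu=z^pQ_\ell h$. Then, uniformly in $p$ and $h$,

$$\max_{j<p}\max_{\theta\in\Theta}|G_j(\theta)|\le e^{-\ell(1-o(1))}\|h\|.$$

*Proof:* In Case AR, expand $1/\chi_\theta$ at infinity. For $k\ge1-q$, the $k$th coefficient of $\psi_\theta$, taken as zero when $k<0$, equals $(2\pi\mathrm i)^{-1}\oint_{\mathcal C_\eta}\zeta^{k+q-1}\chi_\theta(\zeta)^{-1}d\zeta$. So for every $\nu\in\mathcal H$ and $j\le q-1$,

$$G_j(\theta)=\frac1{2\pi\mathrm i}\oint_{\mathcal C_\eta}\frac{\zeta^{q-1-j}\nu(\zeta)}{\chi_\theta(\zeta)}\,d\zeta. \tag{B.4}$$

In Case NB, the function $m_\theta(1/\zeta)=((\zeta-a)/(\zeta-\theta))^d$ extends analytically to the complement of $E$, including infinity. The same expansion gives, for $j<p$,

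$$G_j(\theta)=\frac1{2\pi\mathrm i}\oint_{\mathcal C_\eta}\zeta^{p-1-j}Q_\ell(\zeta)h(\zeta)\Big(\frac{\zeta-a}{\zeta-\theta}\Big)^d d\zeta.$$

By Lemma 2(b), both integrals are at most $C_\eta e^{-\ell(1-\eta-o(1))}\|h\|$. Since $\eta$ is arbitrary, the claim follows. □

**Lemma 4.** For each $\eta>0$ there is a complex neighborhood of $\Theta$ with the following property for all large $N$. If $\|\nu\|\le1$, $\mathcal Q(\nu)\le\delta^2$ and $N^{-1}\le\delta\le1$, then $\max_{j<p}|G_j|\le\delta N^\eta$ on that neighborhood.

*Proof:* Each $G_j$ is analytic and bounded on a fixed complex neighborhood of $\Theta$, uniformly in $j$ and $\nu$. Truncate its Chebyshev expansion. This gives a real vector polynomial $P$, of degree $D\le C\log N$ in each variable, with $|G_j-P|\le N^{-1}$ on a smaller fixed neighborhood.

Let $M=\max_\Theta|P|=|P(\theta^*)|$. Take a cube $S$ as in A.2 that contains $\theta^*$. Markov's polynomial inequality gives

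$$|P(\theta)-P(\theta^*)|\le CD^2(\log N)^{-3}M=o(M)\qquad(\theta\in S).$$

The two bounds in A.2 then imply

$$cN\operatorname{vol}(S)M^2\le\sum_{\theta_i\in S}(\Lambda_i'P(\theta_i))^2\le2N\mathcal Q(\nu)+CN^{-1}.$$

Thus $M\le C\delta(\log N)^{3q/2}$. On the product of Bernstein ellipses with parameter $\varrho>1$, Bernstein's inequality gives $|P|\le\varrho^{qD}M$. Take $\varrho$ sufficiently close to $1$. □

**Lemma 5.** Under the hypotheses of Lemma 4, the following bounds hold uniformly in $\nu$ and $p$.

(a) In Case AR, the derivative $h=(z^{q-1}\nu)^{(q-1)}$ satisfies $\max_E|h|\le\delta N^{o(1)}$.

(b) In Case NB, write $\mu=\sum_{k<p}\mu_kz^k+z^ph$. Then $\max_{k<p}|\mu_k|+\max_E|h|\le\delta N^{o(1)}$.

*Proof:* (a) By (B.4), $G_0(\theta)$ is the divided difference of $g=z^{q-1}\nu$ at the zeros of $\chi_\theta$. This remains true for complex $\theta$ near $\Theta$.

Let $x_1\in E$, and choose $\theta\in\Theta$ with zeros $x_1,\dots,x_q$. Replacing $x_1$ by $x$ gives a coefficient vector $\theta(x)$ with $|\theta(x)-\theta|\le C|x-x_1|$. Newton's interpolation formula reads

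$$g(x)=P(x)+G_0(\theta(x))\prod_{l=2}^q(x-x_l),\qquad\deg P\le q-2,$$

with $P=0$ when $q=1$. By Lemma 4, the last term is at most $C\delta N^\eta$ on a disc about $x_1$ whose radius depends only on $\eta$. Cauchy's estimate gives $|g^{(q-1)}(x_1)|\le C_\eta\delta N^\eta$.

(b) Since $m_a=1$, we have $\mu_j=G_j(a)$. This gives the first bound.

Put $K(x)=G_{p-1}(a+x)-\mu_{p-1}=[h,(m_{a+x}-1)/z]$. Then $K(0)=0$. Lemma 4 and Cauchy's estimate give $|K'|\le\delta N^{o(1)}$ on $[0,b-a]$.

Let $\phi=z/(1-az)$ and $c_k=[h,\phi^k/z]$. We have

$$m_{a+x}=(1-x\phi)^{-d},\qquad \frac1{1-(a+x)z}=\frac{\phi/z}{1-x\phi}.$$

Therefore, for small $x$,

$$K(x)=\sum_{k\ge1}\frac{(d)_k}{k!}c_kx^k,\qquad xh(a+x)=\sum_{k\ge1}c_kx^k,$$

where $(d)_k$ is the rising factorial. The beta integral gives $k!/(d)_k=(k+d)\int_0^1u^k(1-u)^{d-1}du$. Hence

$$xh(a+x)=\int_0^1\big\{d\,K(ux)+uxK'(ux)\big\}(1-u)^{d-1}\,du.$$

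By analytic continuation, this identity holds whenever $a+x\in\mathbb D$. For $0\le x\le b-a$ we have $|K(ux)|\le ux\max|K'|$, with the maximum taken over $[0,b-a]$. It follows that $\max_E|h|\le d^{-1}\max|K'|$. □

**Theorem 1**

*Proof:* We first show that, in both cases and for every $p$,

$$\rho_N(n)\le n^{-\omega_0+o(1)}\qquad\text{if }N^c\le n\le N. \tag{B.5}$$

Normalize the denominator of (B.2) to one, so that Lemmas 4 and 5 apply with $\delta=n^{-1/2}$. In Case AR, apply Lemma 2(a) to the function $h$ of Lemma 5(a), for which $h(0)=(q-1)!\,\nu_0$. In Case NB, apply it to $G_0$, which is analytic on $\mathbb D$ and satisfies $G_0(0)=\nu_0$. In both cases $|\nu_0|\le n^{-\omega_0/2+o(1)}$, which proves (B.5).

Next, the constant series $\nu=A$ has $\mathcal Q(\nu)\le C$. So, again in both cases and for every $p$,

$$\rho_N(N)\ge c/N. \tag{B.6}$$

For (a), the upper bound is (B.5). If $0\in E$, then $\omega_0=1$ and (B.6) is the lower bound. Otherwise take $\nu=Q_\ell A$ with $\ell=\frac12\log N$. By Lemma 3, the denominator of (B.2) is $N^{o(1)}$. By Lemma 2(b), the numerator is $|A|^4Q_\ell(0)^2=N^{-\omega_0+o(1)}$.

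For (b), the window determines $\Lambda F_t+e_t$, and A.2 implies $\Lambda'\Lambda\succeq cNI$. Cross-sectional least squares therefore recovers $F_t$ with mean squared error $O(1/N)$. Combine this with (B.6). □

**Theorem 2**

*Proof:* For $k>d$, the beta integral and the reflection formula show that the $k$th coefficient of $(1-az)^d$ is

$$\frac{(-d)_k}{k!}a^k=-\frac{\sin\pi d}\pi\int_0^at^{k-d-1}(a-t)^d\,dt.$$

Hence, if $p>d$ and $\mu=\sum_{k<p}\mu_kz^k+z^ph$, then (B.3) gives

$$\nu_0=\sum_{k<p}\frac{(-d)_k}{k!}a^k\mu_k-\frac{\sin\pi d}\pi\int_0^at^{p-d-1}(a-t)^dh(t)\,dt. \tag{B.7}$$

(1). *Upper bound.* For $\kappa=0$ this is (B.5). Let $\kappa>0$ and normalize $\|\nu\|^2+N\mathcal Q(\nu)=1$. Lemmas 5(b) and 2(a) give

$$\max_{k<p}|\mu_k|\le N^{-1/2+o(1)},\qquad |h(t)|\le N^{-\omega(t)/2+o(1)}$$

uniformly on $[0,a]$. For $0<\kappa'<\kappa$ and large $N$, we have $t^{p-d-1}\le N^{-\kappa'\log(1/t)}$. Thus (B.7) gives $|\nu_0|^2\le N^{-\omega_{\kappa'}+o(1)}$. Since $\omega_{\kappa'}\ge(\kappa'/\kappa)\omega_\kappa$, letting $\kappa'\uparrow\kappa$ proves the bound.

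(2). *Lower bound.* The risk is non-increasing in $p$. We may therefore replace $p$ by $\max(p,\lceil d\rceil)$, which leaves $\kappa$ unchanged.

Take $\mu=z^pQ_\ell A$ with $\ell=\frac12\log N$. By Lemma 3 and $p=O(\log N)$, the denominator of (B.2) is $N^{o(1)}$. In (B.7) the sum vanishes, $\sin\pi d\ne0$, and $Q_\ell$ has constant sign on $[0,a)$. Fix $0<t<t'<a$ and restrict the integral to $[t,t']$. Lemma 2(b) gives

$$|A'\nu_0|\ge c_{t,t'}\,t^p\,N^{-\omega(t')/2-o(1)}.$$

Letting $t'\downarrow t$, we obtain $\rho_N(N)\ge N^{-\omega(t)-2\kappa\log(1/t)-o(1)}$. Optimize over $t$ and combine with (B.6). □

From here on we are in the setting of Section 2.3.2, with $n=\min(N,T)$.

**Lemma 6.** Let $p\le q$ and $N^{-1}\le\delta\le N^{-c}$. The quadratic form $\mathcal Q$ has $(rc_E+o(1))\log(1/\delta)$ eigenvalues above $\delta^2$.

*Proof:* Fix $0<\eta<1$. First take $\ell=(1+\eta)\log(1/\delta)$. The subspace $Q_\ell\mathcal H$ has codimension $r\deg Q_\ell$. By Lemma 3, $\mathcal Q(\nu)\le\delta^2\|\nu\|^2$ on this subspace for large $N$. The min–max principle gives the upper bound.

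Next take $\ell=(1-\eta)\log(1/\delta)$, and let $x_k$ be the zeros of $Q_\ell$. Consider the functions $h=P/\prod_k(1-\bar x_kz)$, where $P$ is a real vector polynomial of degree less than $\deg Q_\ell$. Define $\nu$ by $(z^{q-1}\nu)^{(q-1)}=h$. These $\nu$ form a space of dimension $r\deg Q_\ell$, and $\|\nu\|\le\|h\|$.

Suppose that $\|h\|=1$ and $\mathcal Q(\nu)\le\delta^2\|\nu\|^2$. On $\mathcal C_{\eta/4}$, Lemmas 5(a) and 2 give

$$|h|\le\delta^{1-\eta/2},\qquad |Q_\ell|\ge\delta^{1-\eta+o(1)}.$$

So $h/Q_\ell\to0$ uniformly on this cycle. The rational function $h/Q_\ell$ vanishes at infinity and has all its poles in $E$. By Cauchy's formula it tends to zero uniformly on the unit circle, where $|Q_\ell|=1$. This contradicts $\|h\|=1$.

Hence $\mathcal Q(\nu)>\delta^2\|\nu\|^2$ for all non-zero $\nu$ in this space when $N$ is large. The min–max principle gives the lower bound. □

Let $J=\lceil C\log T\rceil$, and let $\mathbf F$ be the $T\times rJ$ matrix with rows $(F_t',\dots,F_{t-J+1}')$. Truncate $\Phi$ to its first $J$ coefficients, keep the same symbol, and define $U$ by

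$$W=\mathbf F\Phi+U.$$

The responses decay geometrically. For $C$ large, the truncation therefore changes $\Phi$ by at most $T^{-10}$ in operator norm. Likewise, $U$ differs from the matrix of the $u_{i,t-j}$ by a stationary Gaussian remainder whose spectral density has trace at most $T^{-10}$. These changes do not affect (B.1), (B.5), or Lemma 6 at the levels $\delta\ge cn^{-1/2}$ used below. Vectors in $\mathbb R^r$ are padded with zeros when necessary.

**Lemma 7.** With probability tending to one, the following hold for all $v$, $w$ and $m\ge1$.

(a) $\|U\|_{op}^2\le C(N+T)$, and $|Uw|^2\le C(T+m\log N)|w|^2$ if $w$ has at most $m$ non-zero entries.

(b) $cT|v|^2\le|\mathbf Fv|^2\le CT|v|^2$.

(c) $|\mathbf Fv+Uw|^2\ge cT(|v|^2+|w|^2)-C(\log N)|w|_1^2$.

*Proof:* We use the standard argument for stationary Gaussian designs, as in Basu and Michailidis (2015). For a fixed unit vector $w$, the Gaussian vector $Uw$ has a covariance matrix with norm at most $C$ and trace at least $cT$. Hence, with probability at least $1-2e^{-x}$,

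$$\big||Uw|^2-\mathbb E|Uw|^2\big|\le C(\sqrt{Tx}+x).$$

A union bound over nets, with $x=CN$ or $x=Cm\log N$, gives (a). For $\mathbf Fv$ the covariance norm is at most $CJ|v|^2$ and $v$ has dimension $rJ$. The same argument gives (b).

Lemma 12 in the supplement to Loh and Wainwright (2012) states the following. If $|w'Mw|\le\delta$ for all $2m$-sparse unit vectors, then $|w'Mw|\le27\delta(|w|^2+|w|_1^2/m)$ for all $w$. Apply it to $M=U'U-\mathbb EU'U$, with $m$ a small multiple of $T/\log N$. This yields

$$|Uw|^2\ge cT|w|^2-C(\log N)|w|_1^2.$$

Let $\Pi$ project onto the columns of $\mathbf F$. It has rank $O(\log N)$ and is independent of $u$. So every column of $\Pi U$ has squared norm at most $C\log N$, with probability tending to one. Now (c) follows from

$$|\mathbf Fv+Uw|^2\ge\tfrac12|\mathbf Fv|^2+|Uw|^2-2|\Pi Uw|^2.\qquad\square$$

**Theorem 3(a)**

*Proof:* By Lemma 7(a), $\|U\|_{op}/\sqrt{NT}\le Cn^{-1/2}=o(\sqrt\xi)$. By Lemma 7(b), the singular values of $\mathbf F\Phi/\sqrt{NT}$ are within constant factors of those of $\Phi/\sqrt N$. Weyl's inequality therefore places $\hat k$ between the numbers of eigenvalues of $\mathcal Q$ above $C\xi$ and above $c\xi$. By Lemma 6, both numbers are $(rc_E/2+o(1))\log n$. □

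**Theorem 3(b)**

*Proof:* Put $\tau=N+T$. For $\delta=(\delta_i^{(l)})\in\mathbb R^{Nq}$, let $Z(\delta)$ be the $T\times N$ matrix with entries $\sum_l\delta_i^{(l)}X_{i,t-l}$. Split it into common and idiosyncratic parts, $Z=Z_c+Z_u$. The model is

$$X=Z(\theta)+M^*+e,\qquad M^*=F\Lambda'.$$

We use Gaussian concentration as in Lemma 7, with a union bound over $i$. With probability tending to one, $\|e\|_{op}^2\le C\tau$ and, for all $\delta\in(\mathcal G-\mathcal G)^N$,

$$\|Z_c\|^2+\|Z_u\|^2\le CT|\delta|^2,\qquad \|Z_u\|^2+2\langle Z_c,Z_u\rangle\ge cT|\delta|^2,\qquad \|Z_u\|_{op}^2\le C\tau.$$

The last bound uses the boundedness of $\mathcal G$. We work on this event.

(1). *Curvature.* Let $\hat r\ge r$, let $D$ have rank at most $2\hat r$, and put $V=D+Z(\delta)$. Let $\Pi$ project onto the columns of $D$. Then $\|\Pi Z_u\|^2\le C\hat r\tau$, and

$$\|V\|^2\ge\|(I-\Pi)Z\|^2\ge\|Z_u\|^2+2\langle Z_c,Z_u\rangle-2\|Z_c\|\|\Pi Z_u\|-\|\Pi Z_u\|^2.$$

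The right side is at least $\frac c2T|\delta|^2-C\hat r\tau$. Also $\|D\|^2\le2\|V\|^2+CT|\delta|^2$. So there are constants $\alpha\in(0,1)$ and $C_2$, independent of $\hat r$, such that

$$\|V\|^2\ge\alpha(\|D\|^2+T|\delta|^2)-C_2\hat r\tau. \tag{B.8}$$

Set $r_0=r+8r/\alpha^2$.

(2). *Descent.* After step 2 of any iteration, let $M$ be the fitted factor component and let $G=X-Z(\hat\theta)-M$ be the residual. Put

$$D=M^*-M,\qquad\delta=\theta-\hat\theta,\qquad V=D+Z(\delta),\qquad\gamma=\|G\|^2-\|e\|^2.$$

Then $G=V+e$.

The first-order conditions of step 2 give two facts. First, the columns of $G$ are orthogonal to those of $M$. Second, $\langle G,Z(\delta)\rangle\le0$, because $\mathcal G$ is convex and contains each $\theta_i$.

Projecting $D$ off the columns of $M$ leaves a matrix of rank at most $r$. With $g=\|G\|_{op}$, it follows that

$$2g\sqrt r\,\|D\|\ge2\langle G,D\rangle\ge2\langle G,V\rangle=\gamma+\|V\|^2.$$

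Suppose that $\gamma\ge2C_2\hat r\tau$. By (B.8), the right side is at least $\gamma/2+\alpha\|D\|^2$. Hence

$$g^2\ge\frac{\alpha\gamma}{2r},\qquad\|D\|\le\frac{2g\sqrt r}\alpha.$$

Let $\varsigma$ be the $\hat r$th singular value of $M$. Since $M^*$ has rank at most $r$, the Eckart–Young theorem gives $\varsigma^2\le\|D\|^2/(\hat r-r)\le g^2/2$.

Remove the $\hat r$th singular component from $M$ and add the first singular component of $G$. The result has rank at most $\hat r$. By the orthogonality above, its squared distance from the filtered data $M+G$ is

$$\|G\|^2-g^2+\varsigma^2\le\|G\|^2-g^2/2.$$

The next iteration fits at least this well, so the next value of $\gamma$ is at most $(1-\alpha/(4r))\gamma$.

The value of $\gamma$ never increases. After the first iteration it is at most $\|M^*+e\|^2\le CNT\le Cn\tau$. Thus $\gamma\le2C_2\hat r\tau$ after $C_0\log n$ iterations.

(3). *Accuracy.* Serial independence of $e_t$ gives $\mathbb E(\sum_tX_{i,t-l}e_{it})^2\le CT$. Hence $|\langle e,Z(\delta)\rangle|\le O_p(\sqrt{NT})|\delta|$, uniformly in $\delta$. Also $|\langle e,D\rangle|\le C\sqrt{\hat r\tau}\,\|D\|$. Insert these bounds and (B.8) into $\gamma=\|V\|^2+2\langle e,V\rangle$. This yields $T|\delta|^2=O_p(\tau)$, which is the first claim.

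The filtered data are $\tilde X=M^*+e+Z(\delta)$, so $\|\tilde X-M^*\|_{op}^2=O_p(\tau)$. The $r$ non-zero singular values of $M^*$ are of order $\sqrt{NT}$. Weyl's inequality gives the claim about the threshold $\xi$.

Finally, $\hat F-FH'=(\tilde X-M^*)\hat\Lambda/N$ has squared norm $O_p(\tau/N)=O_p(T/n)$. The matrix $H$ is bounded. The singular values of $\hat F$ are the first $r$ singular values of $\tilde X/\sqrt N$, so they are at least $c\sqrt T$ with probability tending to one. It follows that $H^{-1}=O_p(1)$. □

**Theorem 4(a)**

*Proof:* Write $\lambda=\lambda_T$ and $A^*=(H')^{-1}A$. Put

$$\Delta_A=\hat A-A^*,\qquad\Delta_B=\hat B-B,\qquad\Delta=\hat F\Delta_A+W\Delta_B.$$

By Theorem 3(b), $y=\hat FA^*+WB+\zeta+\varepsilon$ with $|\zeta|^2/T=O_p(1/n)$.

Let $\Pi$ project onto the columns of $\hat F$. Since $\varepsilon$ is independent of the panel, $|\Pi\varepsilon|^2=O_p(1)$. For the same reason, $|W'(I-\Pi)\varepsilon|_\infty\le\lambda T/2$ with probability tending to one. Thus

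$$\varepsilon'\Delta\le|\Pi\varepsilon||\Delta|+\lambda T|\Delta_B|_1/2.$$

Comparing the criterion at $(\hat A,\hat B)$ and at $(A^*,B)$ now gives

$$\frac{|\Delta|^2}{2T}+\lambda|\Delta_B|_1\le O_p(1/n)+4\lambda\sqrt s\,|\Delta_B|. \tag{B.9}$$

Put $v=H'\Delta_A+\Phi\Delta_B$ and $x^2=|v|^2+|\Delta_B|^2$. Then

$$|\Delta_A|\le O_p(1)(x+|\Delta_B|_1),\qquad\Delta=\mathbf Fv+U\Delta_B+(\hat F-FH')\Delta_A.$$

By Lemma 7(c),

$$|\Delta|^2/T\ge cx^2-O_p(\lambda^2+1/n)|\Delta_B|_1^2.$$

By (B.9), $|\Delta_B|_1\le4\sqrt s\,x+O_p(1/(n\lambda))$. Our conditions give $n\lambda\ge c$ and $s(\lambda^2+1/n)\to0$. Hence $cx^2\le O_p(1/n)+C\lambda\sqrt s\,x$, and so $x^2=O_p(1/n+s\lambda^2)$.

On an independent copy of the process,

$$\hat F_t-HF_t=N^{-1}\hat\Lambda'\Big(e_t+\sum_l\operatorname{diag}(\delta^{(l)})X_{t-l}\Big).$$

Its conditional second moment is at most $C(1+|\delta|^2)/N=O_p(1/n)$. Therefore

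$$R^{[1]}\le Cx^2+O_p(|\hat A|^2/n)=O_p\big(x^2+(1+sx^2)/n\big)=O_p(1/n+s\lambda^2).\qquad\square$$

**Theorem 4(b)**

*Proof:* Put $m=\lfloor T^{1/(1+\omega_0)}\rfloor$ and $\Delta=W\hat w_\lambda-\mathbf FA$.

(1). *Upper bound.* Let $\bar m=\min(N,m)$. Let $w^\circ$ attain $\rho=\rho_{\bar m}(\bar m)$ using only the first $\bar m$ series. By Theorem 1, $\rho=\bar m^{-\omega_0+o(1)}$. Moreover,

$$|Ww^\circ-\mathbf FA|^2/T=O_p(\rho),\qquad|w^\circ|_1\le\sqrt{p\bar m\rho}.$$

Take $\lambda=\lambda_T$. Then $\lambda^2\bar m\le\rho T^{o(1)}$, and $|W'\varepsilon|_\infty\le\lambda T/2$ with probability tending to one. Comparing the criterion at $\hat w_\lambda$ and at $w^\circ$ gives

$$|\Delta|^2/T+\lambda|\hat w_\lambda|_1\le|Ww^\circ-\mathbf FA|^2/T+3\lambda|w^\circ|_1\le\rho T^{o_p(1)}.$$

By (B.1) and Lemma 7(c),

$$R^{[2]}(\lambda)\le C\big(|\Delta|^2/T+\lambda^2|\hat w_\lambda|_1^2\big)\le\rho T^{o_p(1)}.$$

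(2). *Sparse rules are inaccurate.* Take $\nu=Q_\ell A$ with $\ell=\frac12\log m$. For any $w$ with at most $m$ non-zero entries, Lemmas 2(b) and 3 give

$$m^{-\omega_0/2-o(1)}\le|\langle\nu,A\rangle|\le C\|\Phi w-A\|+m^{-1/2+o(1)}|w|_1\le C\|\Phi w-A\|+m^{o(1)}|w|.$$

By (B.1), every such $w$ has risk at least $m^{-\omega_0-o(1)}$.

(3). *A comparison of exceedance counts.* Let $\delta=(\log N)^{-1/2}$ and $x(v)=U'\varepsilon/\sqrt T+\Phi'v$. We claim that, with probability tending to one,

$$\#\{k:|x_k(v)|\ge\tau-\delta\}\le C\,\#\{k:|x_k(v)|>\tau+\delta\}+C\log^3T \tag{B.10}$$

simultaneously for all $|v|\le T$ and $0\le\tau\le T$.

Condition on $\varepsilon$, with $|\varepsilon|^2\asymp T$. For fixed $v$, the vector $x(v)$ is Gaussian. Its covariance matrix has norm at most $C$ and diagonal entries at least $c$. Define

$$f_\tau(x)=\Big(\sum_k\min\{(|x_k|-\tau)_+,\delta\}^2\Big)^{1/2}.$$

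This function is 1-Lipschitz in $x$, and

$$\delta^2\#\{|x_k|\ge\tau+\delta\}\le f_\tau^2\le\delta^2\#\{|x_k|>\tau\}. \tag{B.11}$$

Both $f_\tau(x(v))$ and its root mean square are Lipschitz in $(v,\tau)$, with constants polynomial in $T$. A net with $\exp(C\log^2T)$ points therefore suffices to control them. Gaussian concentration gives

$$\big|f_\tau-(\mathbb Ef_\tau^2)^{1/2}\big|\le C\log T$$

uniformly for $|v|\le T$ and $|\tau|\le2T$.

The standard normal hazard rate at $t$ is at most $t_+ +1$. A shift of $4\delta$ thus changes a tail probability of $\pm x_k$ by a bounded factor, unless the standardized threshold exceeds $C\sqrt{\log N}$. In that case the tail probability is below $N^{-2}$. So, whatever the mean of $x_k$,

$$\mathbb P(|x_k|>\tau-2\delta)\le C\,\mathbb P(|x_k|>\tau+2\delta)+2N^{-2}.$$

By (B.11), $\mathbb Ef_{\tau-2\delta}^2\le C\,\mathbb Ef_{\tau+\delta}^2+1$. Hence $f_{\tau-2\delta}\le Cf_{\tau+\delta}+C\log T$ uniformly. A second use of (B.11) gives (B.10).

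(4). *An accurate Lasso must be sparse.* We work on the events of Lemma 7 and (B.10), which do not depend on $\lambda$. Fix $0<\eta<1$, and suppose that $R^{[2]}(\lambda)\le m^{-\omega_0-\eta}$ for some $\lambda$. The vector $\hat w_\lambda$ is $T$-sparse, so (B.1) and Lemma 7 give

$$|\Delta|^2\le CT(\log N)R^{[2]}(\lambda)\le Cm^{1-\eta}\log N.$$

Set

$$v=\mathbf F'(\varepsilon-\Delta)/\sqrt T,\qquad z=U'\Delta/\sqrt T,\qquad\tau=\lambda\sqrt T.$$

Then $|v|\le T$. Since $\hat w_\lambda\ne0$, we also have $\tau\le|W'y|_\infty/\sqrt T\le T$.

The optimality conditions say that $|x_k(v)-z_k|\le\tau$ for all $k$, with equality on the support of $\hat w_\lambda$. Let $n_z=\#\{k:|z_k|>\delta\}$. Then $\#\{|x_k|>\tau+\delta\}\le n_z$, and the support has size at most $\#\{|x_k|\ge\tau-\delta\}+n_z$. By (B.10), this size is at most $Cn_z+C\log^3T$.

Since $m\log N\le T$, Lemma 7(a) shows that any $m$ or fewer coordinates of $z$ have squared norm at most $C|\Delta|^2$. Hence

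$$\min(n_z,m)\le C|\Delta|^2/\delta^2=o(m),$$

and so $n_z=o(m)$. Thus $\hat w_\lambda$ is $m$-sparse for large $T$, which contradicts step (2).

We conclude that $\inf_\lambda R^{[2]}(\lambda)\ge m^{-\omega_0-\eta}$ with probability tending to one. Theorem 1 supplies the other lower bound, $N^{-\omega_0-o(1)}$. □

**Theorem 4(c)**

*Proof:* The lower bound is Theorem 1(a). For the upper bound, let $w^\circ$ attain $\rho=\rho_N(n)$, and put $\zeta=\mathbf FA-Ww^\circ$. By Lemma 7, $\|U\|_{op}^2/T\le CN/n$, and therefore $|\zeta|^2\le CT\rho$.

Let $\Pi$ project onto the first $\hat k$ left singular vectors of $W$. The coefficient vector of Model 3 is $\hat w=(\Pi W)^+y$. By the definition of $\hat k$,

$$\|(\Pi W)^+\|_{op}\le(NT\xi)^{-1/2},\qquad\|(I-\Pi)W\|_{op}\le(NT\xi)^{1/2}.$$

Since $y=Ww^\circ+\zeta+\varepsilon$, it follows that

$$|\hat w|\le|w^\circ|+\frac{|\zeta|+|\Pi\varepsilon|}{\sqrt{NT\xi}},\qquad|W\hat w-\mathbf FA|\le\sqrt{NT\xi}\,|w^\circ|+|\zeta|+|\Pi\varepsilon|.$$

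Now use $\mathbf F(\Phi\hat w-A)=W\hat w-\mathbf FA-U\hat w$, together with Lemma 7 and (B.1). Since $n\xi\ge1$ for large $n$,

$$R^{[3]}\le C\Big(\frac{|W\hat w-\mathbf FA|^2}T+\frac Nn|\hat w|^2\Big)\le C\Big(n\xi\rho+\frac{|\Pi\varepsilon|^2}T\Big).$$

Independence of $\varepsilon$ and Theorem 3(a) give $|\Pi\varepsilon|^2=O_p(\log n)$. The claim follows from (B.5), $n\xi=n^{o(1)}$ and $\omega_0\le1$. □
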